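# Feedback stabilizability of multi-input linear plants with switched delays is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a multi-input linear time-invariant plant whose commands are subject to a delay that switches arbitrarily in a finite set $D$. We prove that no algorithm decides whether a stabilizing controller, with unrestricted memory, exists. For delay-dependent controllers, linear or not, this holds for every $D$ with at least two elements and every fixed look-ahead on future delays. For delay-independent controllers, allowed to be nonlinear, it holds for every $D$ with exactly two elements. In both cases plants of bounded dimension suffice.

We also show that the best achievable decay rate can be computed with arbitrary precision, for both families and every $D$. What cannot be decided is whether this rate is smaller than one.

## I. Introduction

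In a wireless multi-hop control network, a command can reach the actuator along several routes, each with its own delay. When the route changes between samples, commands may overtake each other, arrive together, or leave the actuator without input. Jungers, D'Innocenzo and Di Benedetto [1] introduced a model of this situation and considered two questions. The *analysis* question asks whether a given controller stabilizes the plant. The *design* question asks for a stabilizing controller, given only the plant and the set of delays.

For given delay-dependent gains, stability is NP-hard to decide and boundedness is undecidable [1]. On design, [1] solves the scalar delay-dependent case and calls for new algorithms. Its sequel [2] decides controllability of single-input plants when the controller may see arbitrarily many future delays, but gives no decision procedure for a fixed look-ahead. For general switching systems, there are design conditions based on polyhedral Lyapunov functions [3] and on hierarchies of matrix inequalities [4], [5]. These turn design into a search of increasing size. To decide the problem one would also need a rule for stopping an unsuccessful search. We show that no such rule exists.

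Known undecidability results for switching systems concern the analysis of given modes [6], [7], or a controller that selects the mode itself [8]. They encode a computation in the matrices being switched. The reduction in [1] likewise places the computation in the gains, and its plant, $A=0$ and $B=I$, needs no control at all. In the design question the gains are unknown and there is only one matrix $A$. The network changes nothing but the time at which a command arrives.

We first treat *delay-dependent* controllers, which know the current delay and possibly a fixed number of future ones. We prove that existence of a stabilizing controller is undecidable on every network with at least two delays, whether or not the controller must be linear. The proof also applies to a link that never loses two consecutive packets. For data losses constrained by an automaton, controllability is decidable [9].

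We then treat *delay-independent* controllers, which see only the state. Nonlinear controllers can outperform linear ones here [2], and we allow them. We prove undecidability on every network with exactly two delays. For both families the memory of the controller is unrestricted, so our results concern the existence of a controller and not that of gains with the fixed structure used in [1].

Our proof follows the no-arbitrage principle of mathematical finance [10]. The plant assigns signed weights to sequences of routing choices. If the weights are probabilities, a martingale keeps the state away from zero. If a negative weight occurs, the controller can turn it into a decrease along every sequence. A delay-independent controller needs one more device: a threat that makes any departure from a prescribed routing pattern work in its favor. As in [6], the source of undecidability is the emptiness problem for probabilistic automata. Closely related sign problems were shown to be undecidable in [11], [12].

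Section II states the problem and the main theorem. Sections III and IV treat the two families of controllers, and Section V lists open questions.

## II. Problem formulation

Let $D\subset\mathbb N$ be finite, with largest element $d_{\max}$. The system of [1] is

$$
x(t+1)=Ax(t)+Bu(t),\qquad u(t)=\sum_{s\ge 0:\ s+\sigma(s)=t}v(s), \tag{1}
$$

where $x(t)\in\mathbb R^n$ and $\sigma(t)\in D$ is arbitrary. We call the controller output $v(t)$ a *packet*, and say that it lands in *slot* $t+\sigma(t)$. The network is *empty* when every nonzero packet sent so far has landed.

**Definition 1.** A controller with *look-ahead* $N\ge1$ computes $v(t)$ as a function of $t$, of $x(0),\dots,x(t)$ and of $\sigma(0),\dots,\sigma(t+N-1)$. Such controllers are *delay-dependent*. A controller with look-ahead $0$, or *delay-independent* controller, uses only $t$ and $x(0),\dots,x(t)$. A controller is *linear* if $v(t)$ is linear in the measured states for fixed $t$ and $\sigma$.

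**Definition 2.** The plant is *$N$-stabilizable* if some controller with look-ahead $N$ gives $x(t)\to0$ for all $x(0)$ and all $\sigma$. A controller has *rate* $r>0$ if, for some constant $C$,

$$
|x(t)|+|v(t)|\le Cr^t|x(0)|\quad\text{for all } t,\ x(0),\ \sigma .
$$

We write $\rho_N$ for the infimum of the rates achievable with look-ahead $N$.

**Theorem 1.** *Fix $D$ with $|D|\ge2$ and $N\ge0$, and assume $N\ge1$ if $|D|\ge3$. For controllable pairs $(A,B)$ with rational entries, each of the following is undecidable:*

1. *whether the plant is $N$-stabilizable;*
2. *whether $\rho_N<1$;*
3. *when $N\ge1$, whether a linear controller with look-ahead $N$ stabilizes the plant.*

*This remains true with the numbers of states and inputs bounded by a constant depending only on $D$ and $N$. For $D=\{0,1\}$ and $N\in\{0,1\}$, the constant can be taken to be $1680$.*

We reduce from the following problem. A *probabilistic automaton* consists of two rational row-stochastic matrices $S_1,S_2$, a rational probability row vector $\pi$, a $0$–$1$ column vector $f$ and a rational $\lambda\in(0,1)$. For a possibly empty word $\omega$ over $\{1,2\}$, let $S_\omega$ be the corresponding product. The automaton *accepts* $\omega$ if $\pi S_\omega f>\lambda$.

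**Theorem 2** (Hirvensalo [13], in the form of [14, Theorem 6]). *It is undecidable whether a probabilistic automaton with two matrices of size $20\times20$ accepts some word.*

From an automaton we will compute a plant with two properties. If no word is accepted, no controller achieves $x(t)\to0$ for all $x(0)$ and $\sigma$. If some word is accepted, a controller of the required type has rate smaller than one. This proves the three statements of Theorem 1 together.

## III. Delay-dependent feedback

In this section $|D|\ge2$ and $N\ge1$. We build the plant, then treat automata that accept no word, and finally those that accept one.

### A. Modeling

Let $\mathbf 1\in\mathbb R^{20}$ be the all-ones column and let $R=\mathbf 1\pi$. Consider the following matrix on $(\mathbb R^{20})^4$, whose blocks carry the *labels* $0,1,2,3$:

$$
Q=\begin{pmatrix}
0&(\lambda\mathbf 1-f)\pi&(\mathbf 1-\lambda\mathbf 1+f)\pi&2R\\
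I&0&S_1&S_2\\
0&I&0&2R\\
0&I&2R&0
\end{pmatrix}. \tag{2}
$$

The all-ones vector $e$ satisfies $Qe=3e$. Let $\Pi_i$ be the coordinate projection on block $i$.

Let $X$ be the smallest subspace that contains $e$ and is invariant under $Q$ and all the $\Pi_i$. A rational basis of $X$ is computable by linear algebra, and $X$ is the orthogonal sum of the spaces $X_i=\Pi_iX$. Operators are henceforth restricted to $X$, with its Euclidean inner product.

For a rational $\epsilon\in(0,1/9]$, put

$$
\Lambda=Q-3I,\qquad G=I+\epsilon\Lambda,\qquad M=G^{-1}.
$$

The inverse exists because the absolute row sums of (2) are at most $5$ and $5\epsilon<1-3\epsilon$. We have $Ge=Me=e$. Any such $\epsilon$ works in this section.

For a nonempty word $w=i_1\cdots i_T$ of labels, define

$$
e_w=\Pi_{i_1}G\,\Pi_{i_2}G\cdots G\,\Pi_{i_T}e .
$$

Then

$$
\sum_i e_{wi}=e_w,\qquad \sum_i e_{iw}=Ge_w,\qquad \sum_{|w|=T}e_w=e. \tag{3}
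$$

The span of the $e_w$ contains $e$ and is invariant under $G$ and the $\Pi_i$, so it equals $X$. By the first identity in (3), the $e_w$ of any one sufficiently large length already span $X$.

Let $\mathcal P$ be the set of row vectors in $(\mathbb R^{20})^4$ that have one block of the form $\pi S_\omega$ and the other blocks zero.

**Lemma 1.**

(a) *If no word is accepted, then for all $p\in\mathcal P$ and $y\in X$ there is $p'\in\mathcal P$ with $p'My\ge py$.*

(b) *If some word is accepted, there are $T$ and numbers $\alpha(w)\le-1$ such that $\sum_{|w|=T}\alpha(w)e_w=0$.*

*Proof.* (a) Each row of blocks in (2) shows that $pQ$ is a linear combination of elements of $\mathcal P$, with coefficients summing to $3$. The only coefficient that could be negative is $\lambda-\pi S_\omega f$, and it is nonnegative by assumption. Hence $pG$ is a convex combination of elements of $\mathcal P$. Since $py=(pG)My$, one of these elements has the required property.

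(b) Let $\omega$ be accepted. For each label $i$, build a word $w_i$ as follows.

- Begin with $031$, $1231$, $231$ or $321$, for $i=0,1,2,3$ respectively.
- Read $\omega$, appending $21$ for each letter $1$ and $31$ for each letter $2$.
- End by appending $01$.

Consecutive labels differ, so the blocks of $G$ involved are $\epsilon$ times those of $Q$. Block $i$ of $e_{w_i}$ is therefore a positive multiple of

$$
RS_\omega(\lambda\mathbf 1-f)=(\lambda-\pi S_\omega f)\mathbf 1,
$$

where for $i=1$ we used $S_1R=R$. Thus $e_{w_i}=-\gamma_i\Pi_ie$ with $\gamma_i>0$.

Take $T\ge\max_i|w_i|$. Set $\alpha(w)=-1-1/\gamma_i$ if $w$ begins with $w_i$, and $\alpha(w)=-1$ otherwise. By (3), the sum equals $-e+\sum_i\Pi_ie=0$. ∎

We now let the network choose labels. Write each label as a pair of bits. For a bit $b$, let $E^1_b$ be the sum of the $\Pi_i$ whose first bit differs from $b$, and define $E^2_b$ in the same way using the second bit. Put $\beta(d)=0$ for $d=\min D$ and $\beta(d)=1$ for the other delays.

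Let $h=2d_{\max}+1$, and let $L$ be the least odd integer with $L\ge\max(4h+9,\,h+N)$. If $D$ consists of two consecutive integers, put

$$
F=\{2h\}\cup\{2h+3,\,2h+5,\dots,L-2\}.
$$

Otherwise put $F=\emptyset$. The set $F$ will be used by the controller of Section IV. For $0\le c<L$ define orthogonal projections $B_c$ by

$$
B_d=E^1_{\beta(d)},\quad B_{h+d}=E^2_{\beta(d)}\quad(d\in D),\qquad B_c=I\quad(c\in F),
$$

and $B_c=0$ for all other $c$. The plant has state and input in $X^L$, with dynamics

$$
\begin{aligned}
x_{c+1}(t+1)&=x_c(t)+B_cu_c(t),\qquad 0\le c\le L-2,\\
x_0(t+1)&=Mx_{L-1}(t).
\end{aligned} \tag{4}
$$

This is the cyclic time-invariant representation of a periodic system [15]. In a rational basis of $X$ its matrices are rational, of size at most $80L$. For $D=\{0,1\}$ and $N=1$ we have $L=21$.

Reading indices modulo $L$, we call $y_j(t)=x_{t-j}(t)$ *copy* $j$, and $t-j$ its *phase*. A copy in phase $c<L-1$ has $B_cu_c(t)$ added to it. A copy in phase $L-1$ is multiplied by $M$. The plant is controllable, because the copies use distinct input components at each time and $E^1_0+E^1_1=I$.

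A *period* of a copy consists of $L$ steps starting at phase $0$. If it starts at time $t$, its *label* is the pair of bits $\beta(\sigma(t)),\beta(\sigma(t+h))$.

### B. Analysis

**Proposition 1.** *If no word is accepted, the plant (4) is not $N$-stabilizable.*

*Proof.* Fix a controller. We construct a signal $\sigma$ that keeps copy $0$ away from zero. Call a slot *active* if it belongs to $D\cup(h+D)\cup F$ modulo $L$. Only packets landing in active slots affect copy $0$.

We claim that a packet sent at a time $t\not\equiv0,h\pmod L$ can be given an inactive slot. If $F=\emptyset$, the active slots form the sets $\tau+D$ with $\tau\equiv0,h$. These values of $\tau$ are more than $2d_{\max}$ apart, so $t+D$ meets at most one such set. It cannot be contained in that set, since $t\ne\tau$. If $D=\{d,d+1\}$, the definition of $F$ shows that the sets $\tau+D$ are the only pairs of consecutive active slots. This proves the claim, and we fix such a delay for each of these times.

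The remaining delays $\sigma(kL)$ and $\sigma(kL+h)$ can give period $k$ any label $i$. By the definition of $E^1_b$ and $E^2_b$, neither packet then changes block $i$. Hence

$$
y_0((k+1)L)=M\big(y_0(kL)+z\big),\qquad \Pi_iz=0. \tag{5}
$$

These two packets depend on delays up to time $kL+h+N-1<(k+1)L$. So $y_0((k+1)L)$ is determined before the next label has to be chosen.

Start from $y_0(0)=e$ and any $p_0\in\mathcal P$, so that $p_0y_0(0)=1$. Suppose that $p_k\in\mathcal P$ satisfies $p_ky_0(kL)\ge1$. Give period $k$ the label of the nonzero block of $p_k$. Then $p_kz=0$ in (5), and Lemma 1(a) gives $p_{k+1}\in\mathcal P$ with $p_{k+1}y_0((k+1)L)\ge1$. Elements of $\mathcal P$ have norm at most one, so $|y_0(kL)|\ge1$ for every $k$. ∎

### C. Design

The next lemma shows that any expansion of the state in the vectors $e_w$ can be realized by feedback.

**Lemma 2.** *Suppose that a copy starts a period in the state $\sum_{|w|=T}\alpha(w)e_w$, with arbitrary real coefficients. Packets sent at its phases $0$ and $h$ during $T$ periods can bring it to $\alpha(w)e$, where $w$ is the sequence of labels that occurs, provided no other packet acts on it.*

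*The packets are linear in $\alpha$, and each depends only on the delays of the preceding ones. If each may also depend on its own delay, the other copies can be left untouched.*

*Proof.* Define targets backwards by

$$
\xi_w=\alpha(w)e\quad(|w|=T),\qquad \xi_w=G\sum_i\Pi_i\xi_{wi}\quad(1\le|w|<T).
$$

Expanding this recursion shows that the initial state is $\sum_i\Pi_i\xi_i$. Also, $M\xi_w=\sum_i\Pi_i\xi_{wi}$ for $1\le|w|<T$. It therefore suffices to show that a copy starting a period at $y=\sum_i\Pi_i\xi_{wi}$ can be moved to $\xi_{wi}$ when the label is $i$.

Write labels as bit pairs $(a,b)$, and put $\bar a=1-a$. Define

$$
z_a=\sum_b\Pi_{(\bar a,b)}\big(\xi_{w(a,b)}-y\big),\qquad z_{a,b}=\xi_{w(a,b)}-y-z_a .
$$

The vector $z_a$ lies in the range of $E^1_a$. Block $(a,b)$ of $z_{a,b}$ vanishes by the form of $y$, and block $(\bar a,b)$ vanishes by the choice of $z_a$. So $z_{a,b}$ lies in the range of $E^2_b$.

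At phase $0$, send the packet with components $v_d=z_{\beta(d)}$ for $d\in D$, and zero elsewhere. It adds $z_a$ to the copy, where $a$ is the first bit of the label. At phase $h$, send the components $v_{h+d}=z_{a,\beta(d)}$. This packet adds $z_{a,b}$, and the copy reaches its target.

If the delay $d$ of a packet is known, keep only the component indexed by that $d$. It acts on the intended copy alone. ∎

**Proposition 2.** *If some word is accepted, a linear controller with look-ahead $1$ achieves a rate smaller than one for (4). It can be taken periodic in time, with finite memory.*

*Proof.* Take $T$ and $\alpha$ from Lemma 1(b), and $\eta>0$ so small that $0\le1+\eta\alpha(w)\le1-\eta$ for all $w$. By (3),

$$
e=\sum_{|w|=T}\big(1+\eta\alpha(w)\big)e_w .
$$

By Lemma 2, in $T$ periods any multiple of $e$ can be brought to another multiple of $e$, with norm at most $1-\eta$ times the original.

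For some $T_0$ the vectors $e_w$ with $|w|=T_0$ span $X$. We can thus expand any state $y$ in them, with coefficients linear in $y$. Lemma 2 then brings $y$ to a multiple of $e$ of norm at most $C|y|$, for a fixed $C$. Following this by enough contractions halves the norm in a fixed number of periods, using packets linear in $y$.

Repeat this cycle on each copy $j$, starting at time $j$. The current delay is known, so the copies do not interfere. ∎

Propositions 1 and 2 and Theorem 2 prove Theorem 1 for $N\ge1$. The construction has two further consequences.

**Corollary 1.** *Fix $D$ with $|D|\ge2$. The least positive look-ahead that suffices for stabilization is not computable, even among plants that can be steered to zero in finite time with some finite look-ahead.*

*Proof.* It suffices to show that look-ahead $L+h+1$ steers (4) to zero. We first check that $\Pi_iG$ maps $\ker\Pi_{i'}$ onto $X_i$ for all labels $i,i'$. For $i\ne i'$, this follows from $\Pi_iG\Pi_i=(1-3\epsilon)\Pi_i$. For $i=i'$, the image is $\Pi_iQX$. This equals $X_i$, because $\bigoplus_i\Pi_iQX$ contains $e$ and is invariant under $Q$ and the projections.

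At the start of a period, the controller knows its label $i$ and the next label $i'$. Given the state $y$ of the copy, choose $\xi\in\ker\Pi_{i'}$ with $\Pi_iG\xi=\Pi_iy$. The two packets can add any vector of $\ker\Pi_i$, so they can move $y$ to $G\xi$. The next period starts at $\xi$, which its two packets cancel. ∎

**Corollary 2.** *Consider $x(t+1)=Ax(t)+\chi(t)Bv(t)$, where $\chi(t)\in\{0,1\}$ is arbitrary except that it never vanishes twice in a row. For rational $(A,B)$, it is undecidable whether a controller that knows the states and the past values of $\chi$ can stabilize this system.*

*Proof.* Use (4) with $D=\{0,1\}$ and $N=1$. Suppose that no word is accepted. In each period of copy $0$, drop the slots in $F$ and one slot from each of the pairs $\{0,1\}$ and $\{3,4\}$. No two losses are adjacent, and (5) holds with any desired label. The proof of Proposition 1 applies.

Suppose that some word is accepted. In Lemma 2, send only $v_0=z_0$ at phase $0$. If it is lost, send only $v_1=z_1$ at phase $1$, where it must arrive. Proceed likewise at phases $3$ and $4$. No other copy is affected, and the proof of Proposition 2 applies. ∎

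Approximate design remains possible. The following argument adapts the ellipsoid approximation of the joint spectral radius [16] to the converse Lyapunov norms used for switched feedback, as in [17].

**Proposition 3.** *Given rational $(A,B)$, any $D$ and $N\ge1$, one can compute $\rho_N$ with any prescribed accuracy.*

*Proof.* Let $\zeta(t)=(x(t),v(t-1),\dots,v(t-d_{\max}-1))\in\mathbb R^\nu$, and call $\mu(t)=(\sigma(t-d_{\max}),\dots,\sigma(t+N-1))$ the mode. Allowing arbitrary initial pairs $(\zeta,\mu)$ does not change the achievable rates, since the controller can wait for the network to empty. From a given initial pair, a strategy is a list of packets indexed by the information revealed so far. Strategies can therefore be added and scaled.

Let $c_T$ be the infimum of the $c>0$ for which there are Euclidean norms $|\cdot|_\mu$ with the following property: from every $(\zeta,\mu)$ with $\zeta\ne0$, some $T$-step strategy guarantees $|\zeta(T)|_{\mu(T)}<c|\zeta|_\mu$. This is a first-order condition over the reals, so $c_T$ is computable by Tarski's decision procedure [18].

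By compactness, finitely many such strategies suffice up to scaling. Repeating them gives $\rho_N^T\le c_T$.

Conversely, for $r>\rho_N$ the formula

$$
\|\zeta\|_\mu=\inf_{\text{strategies}}\ \sup_{\sigma,\,t}\ r^{-t}|\zeta(t)|
$$

defines a norm. For $\zeta\ne0$, a nearly optimal strategy guarantees $\|\zeta(T)\|_{\mu(T)}<2r^T\|\zeta\|_\mu$. By John's theorem, each of these norms is within a factor $\sqrt\nu$ of a Euclidean norm. Letting $r$ decrease to $\rho_N$, we get

$$
\rho_N\le c_T^{1/T}\le(2\sqrt\nu)^{1/T}\rho_N .
$$

Since $\rho_N\le\|A\|$, a suitable $T$ can be computed from the required accuracy. ∎

## IV. Delay-independent feedback

A delay-independent controller can still steer one copy by Lemma 2, but the unused part of each packet hits a neighboring copy. This error must be removed without consuming the gain provided by Lemma 1(b), which may be arbitrarily small in comparison. We first show how to approach the subspace

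$$
\Gamma=\{(g_0e,\dots,g_{L-1}e):\ g\in\mathbb R^L\},
$$

on which the copies do not move without input. We then show how to make progress from a point of $\Gamma$.

Until the proof of Theorem 1 at the end of this section, we assume $D=\{d,d+1\}$ and use the plant (4) built for $N=1$.

### A. Modeling

We now write $y=(y_j)_j\in X^L$ for the state of all copies. A *plan* is a rule for sending packets as functions of time and of the increments $x(t+1)-Ax(t)$ observed since its start. It has a fixed finite duration, and it starts and ends at multiples of $L$ with an empty network.

The increments do not depend on the initial state. A plan therefore adds to the free motion a vector $z$ from a finite set of *outcomes*, and this set does not depend on the initial state either. Scaling a plan scales its outcomes.

If a packet $v$ is alone in the network and $Bv\ne0$, the increments reveal its delay. If $Bv=0$, the delay has no effect and the controller may act as if it were $d$. The packets of Lemma 2 are more than $d_{\max}$ steps apart, so a plan can implement them.

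A packet $v$ landing in slot $s$ adds $H_sv=(B_{s-j}v_{s-j})_j$ to $y$. For $p\in X^L$,

$$
\langle p,H_sv\rangle=\sum_c\langle B_cp_{s-c},v_c\rangle .
$$

By separation, one of two things happens. Either some $v$ makes both $\langle p,H_sv\rangle$ and $\langle p,H_{s+1}v\rangle$ negative, or there is $\theta_s\in[0,1]$ such that

$$
B_c\big(\theta_sp_{s-c}+(1-\theta_s)p_{s+1-c}\big)=0 \tag{6}
$$

for all $c$. The set $F$ was chosen so that very few directions $p$ fall in the second case for every $s$.

**Lemma 3.** *Let $p\ne0$, and let $\theta_s\in[0,1]$ be given for each $s$ modulo $L$.*

(a) *If (6) holds for all $s$ and all $c\in F$, exactly one $p_j$ is nonzero.*

(b) *If (6) holds for all $s$ and all $c$, this $p_j$ lies in a single $X_i$.*

*Proof.* (a) Differences of elements of $F$ include the even integers from $0$ to $L-2h-5$ and the odd integers from $3$ to $L-2h-2$, with both signs. Since $L\ge4h+9$, they cover all residues modulo $L$ other than $\pm1$.

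If every $p_j$ were nonzero, (6) would make each $p_{j+1}$ a negative multiple of $p_j$. This is impossible because $L$ is odd. So there is $j$ with $p_j\ne0$ and $p_{j+1}=0$.

For $c\in F$, equation (6) at $s=j+c$ forces $\theta_{j+c}=0$. It follows that $p_{j+1+c-c'}=0$ for all $c,c'\in F$, so only $p_j$ and $p_{j+2}$ can be nonzero. If $p_{j+2}\ne0$, the same argument applied at $j+2$ leaves only $p_{j+2}$ and $p_{j+4}$, contradicting $p_j\ne0$.

(b) Take $s=j+d$ and $c=d,d+1$ in (6). This gives

$$
\theta_sE^1_0p_j=0,\qquad(1-\theta_s)E^1_1p_j=0 .
$$

Hence all nonzero blocks of $p_j$ have the same first bit. Taking $s=j+h+d$ and $c=h+d,h+d+1$ gives the same conclusion for the second bit. ∎

### B. Analysis

We look for a quadratic function whose free motion decreases whenever its gradient is one of the directions in Lemma 3(b).

**Lemma 4.** *There is a positive semidefinite operator $P$ on $X$, with kernel $\mathbb Re$ and independent of $\epsilon$, such that $\langle P\xi,\Lambda\xi\rangle>0$ whenever $P\xi$ is nonzero and lies in a single $X_i$.*

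*Proof.* Work in an orthonormal basis of $X$. Let $\Omega$ be the set of unit vectors that are orthogonal to $e$ and lie in a single $X_i$. We first find $W\succ0$ with $p^\top\Lambda Wp>0$ on $\Omega$. If $\Omega$ is empty, take $W=I$. Otherwise let $\mathcal Y$ be the convex hull of $\{pp^\top:p\in\Omega\}$, which is compact.

Suppose that some $Y\in\mathcal Y$ satisfies $Y\Lambda+\Lambda^\top Y\preceq0$. The associated quadratic form vanishes at each $\xi\in\ker Y$. Semidefiniteness then gives $(Y\Lambda+\Lambda^\top Y)\xi=0$, that is, $Y\Lambda\xi=0$. Thus $\ker Y$ is invariant under $Q$. It also contains $e$, and it is invariant under the $\Pi_i$ because $Y$ commutes with them. By minimality of $X$ we get $Y=0$, contradicting $\operatorname{tr}Y=1$.

Consequently

$$
\min_{Y\in\mathcal Y}\ \max_{W\succeq0,\ \operatorname{tr}W=1}\operatorname{tr}(Y\Lambda W)>0 .
$$

By the minimax theorem, one $W$ gives a positive value for all $Y\in\mathcal Y$. Adding a small multiple of $I$ makes it positive definite.

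Now put

$$
P=W^{-1}-\frac{W^{-1}ee^\top W^{-1}}{e^\top W^{-1}e}.
$$

This operator is positive semidefinite with kernel $\mathbb Re$. For $p=P\xi$ we have $p\perp e$ and $\xi-Wp\in\mathbb Re$. Since $\Lambda e=0$, it follows that $\langle p,\Lambda\xi\rangle=p^\top\Lambda Wp$, which proves the lemma. ∎

For any $P\succeq0$ with kernel $\mathbb Re$, let $V(y)=\big(\sum_j\langle Py_j,y_j\rangle\big)^{1/2}$. This is a seminorm with kernel $\Gamma$.

**Lemma 5.** *From the automaton one can compute a rational $\epsilon\in(0,1/9]$ with the following property. For some such $P$ and some $C_1>0$, the norm*

$$
\|y\|=|y|+C_1V(y)
$$

*is strictly decreased from every $y\notin\Gamma$ by some plan, whatever the delays.*

*Proof.* Consider the following statement about $\epsilon$ and $P$:

> $(*)$ From every $y(0)\notin\Gamma$, some single packet, sent at a time $t<L$, gives $V(y(2L))<V(y(0))$ for both of its delays.

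We show that $(*)$ holds for the $P$ of Lemma 4 and all small $\epsilon$. By homogeneity and because $Me=e$, it suffices to treat initial states $y$ in the compact set $\mathcal K=\{y\perp\Gamma:V(y)=1\}$. Put $p=(Py_j)_j\ne0$.

Each copy is multiplied twice by $M=I-\epsilon\Lambda+O(\epsilon^2)$. If the packet $\epsilon v$ lands in slot $s$, then

$$
V(y(2L))^2=1+2\epsilon\Big(\langle p,H_sv\rangle-2\sum_j\langle p_j,\Lambda y_j\rangle\Big)+O(\epsilon^2). \tag{7}
$$

The sending time can be chosen so that the two possible slots are any given pair $s,s+1$ modulo $L$. If some $s$ and $v$ make both $\langle p,H_sv\rangle$ and $\langle p,H_{s+1}v\rangle$ negative, a large multiple of $v$ makes the bracket negative for both delays. Otherwise Lemma 3(b) applies, and Lemma 4 shows that $v=0$ does so.

Each choice works on a neighborhood of $y$. Finitely many choices therefore make the bracket uniformly negative on $\mathcal K$, and the remainder in (7) is uniform over these choices. This proves $(*)$ for small $\epsilon$.

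For a given rational $\epsilon$, the existence of a $P$ satisfying $(*)$ is a first-order sentence over the reals, hence decidable [18]. Test $\epsilon=1/9,1/10,\dots$ until it holds.

Fix this $\epsilon$ and a corresponding $P$. Compactness of $\mathcal K$ gives $q<1$ such that a packet of size $O(V(y))$ achieves $V(y(2L))\le qV(y)$. Since $M^2-I$ vanishes on $e$, we also have $|y(2L)-y|\le CV(y)$ for a constant $C$. Any $C_1>C/(1-q)$ has the required property. ∎

### C. Design

**Proposition 4.** *Let $D=\{d,d+1\}$ and let $\epsilon$ be as in Lemma 5. If some word is accepted, a delay-independent controller achieves a rate smaller than one for (4).*

*Proof.* We first show that some plan strictly decreases $\|y\|$ from every $y\ne0$. By Lemma 5 we may assume $y=(g_je)_j\in\Gamma$. The free motion is then constant, and for $\eta>0$,

$$
\|y+\eta z\|=\|y\|+\eta\Big(\frac{\langle y,z\rangle}{|y|}+C_1V(z)\Big)+O(\eta^2).
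$$

It thus suffices to find a plan all of whose outcomes satisfy

$$
\langle y,z\rangle+C_1|y|\,V(z)<0, \tag{8}
$$

and then to scale it by a small $\eta$.

*Case 1: at least two $g_j$ are nonzero.* By Lemma 3(a) with $p=y$, there is an $s$ for which the segment joining $(g_{s-c})_{c\in F}$ and $(g_{s+1-c})_{c\in F}$ avoids zero. Choose $(a_c)_{c\in F}$ having a negative inner product with both endpoints. Send one packet, with components $v_c=a_ce$ for $c\in F$ and zero elsewhere, so that it lands in slot $s$ or $s+1$ modulo $L$. Both outcomes lie in $\Gamma$ and satisfy $\langle y,z\rangle<0$. This gives (8).

*Case 2: exactly one $g_j$ is nonzero.* By scaling, take $g_j=1$. We describe the plan through its effect on the zero initial state.

Wait until copy $j$ is in phase $0$. Apply Lemma 2 to the expansion $0=\sum_w\alpha(w)e_w$ of Lemma 1(b). Its packets act only on copies $j-1$, $j$ and $j+1$.

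All phases below are those of copy $j$ in the last of the $T$ periods. Since $h=2d+3$, every packet has landed by phase $h+d+2=2h-1-d$. Copy $j$ then holds $\alpha(w)e$. Copies $j-1$ and $j+1$ hold vectors $z_-$ and $z_+$, which the controller can compute from the increments.

Let $K>0$. Send two more packets, using only component $2h\in F$:

| Sent at phase | Value of $v_{2h}$ | Copy hit if the delay is $d$ | Copy hit if the delay is $d+1$ |
|---|---|---|---|
| $2h-1-d$ | $-z_--Ke$ | $j-1$ | $j$ |
| $2h-d$ | $-z_+-Ke$ | $j$ | $j+1$ |

None of the three copies is multiplied by $M$ before these packets land, because $2h+2<L-1$. Once they have landed, wait for the next multiple of $L$.

If neither packet hits copy $j$, the errors $z_\pm$ are cancelled exactly. The outcome has components $-Ke$, $\alpha(w)e$, $-Ke$ in the three copies and zero elsewhere. Hence $V(z)=0$ and $\langle y,z\rangle=\alpha(w)|e|^2<0$. So (8) holds for every $K$.

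If at least one packet hits copy $j$, write the outcome as $z=z^0+Kz^1$, where $z^0$ is the outcome for $K=0$ and the same delays. Then $z^1\in\Gamma$, and its component $j$ is $-e$ or $-2e$. The left side of (8) is at most

$$
\langle y,z^0\rangle+C_1|y|\,V(z^0)-K|e|^2 .
$$

There are finitely many possible $z^0$, so a large $K$ makes this negative for all of them. This settles Case 2.

*Construction of the controller.* A plan that strictly decreases the norm from $y$ also does so from nearby states. By compactness there are finitely many plans and a number $q'<1$ such that, from each state with $\|y\|=1$, one of them guarantees a final norm at most $q'$.

The controller measures $y$ and runs the plan associated with $y/\|y\|$, scaled by $\|y\|$. It repeats this when the plan ends, and sends nothing if $y=0$. The durations are bounded, and the packets and intermediate states are $O(\|y\|)$. The rate is therefore smaller than one. ∎

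*Proof of Theorem 1 for $N=0$.* For $D=\{d,d+1\}$, compute $\epsilon$ by Lemma 5 and apply Propositions 1 and 4. Proposition 1 applies because a delay-independent controller is also a controller with look-ahead $1$.

Any other set of two delays can be written as $\{d\Delta+r,\,(d+1)\Delta+r\}$ with $0\le r<\Delta$. Let $(A,B)$ be the plant built for $\{d,d+1\}$. Consider the controllable plant

$$
\xi(t+1)=A\xi(t+1-\Delta)+Bu(t),
$$

with state $(\xi(t),\dots,\xi(t+1-\Delta))$. For $0\le\ell<\Delta$, put

$$
x^\ell(k)=\xi(\ell+k\Delta+r+1-\Delta),\qquad v^\ell(k)=v(\ell+k\Delta).
$$

These form $\Delta$ independent instances of (1) with delays $\{d,d+1\}$. Moreover, $x^\ell(k)$ has been measured when $v^\ell(k)$ is sent.

If some word is accepted, run the controller of Proposition 4 on each instance. If none is accepted, fix all initial data other than $x^0(0)$, and fix the delays of the instances $\ell\ne0$. Any delay-independent controller then induces a controller with look-ahead $1$ on instance $0$, which fails by Proposition 1. ∎

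Proposition 3 also has a delay-independent counterpart.

**Proposition 5.** *Given rational $(A,B)$ and any $D$, one can compute $\rho_0$ with any prescribed accuracy.*

*Proof.* Suppose first that the controller is told, after each slot, which packets landed in it. The proof of Proposition 3 applies, with the set of ages of the packets in flight as the mode. It remains to show that this information does not improve the best rate. This is clear if $B=0$, so assume $B\ne0$.

Take an informed controller with rate $r$ and a state $x(0)\ne0$. Run it for $T$ steps, then send nothing for $d_{\max}$ steps. This gives

$$
|x(T+d_{\max})|<C'r^T|x(0)|,
$$

with $C'$ independent of $T$ and $x(0)$.

The strategy is a finite list of packets. Perturb it slightly, preserving the inequality, so that along every history the vectors $Bv(0),\dots,Bv(T-1)$ have distinct subset sums. This only requires avoiding finitely many proper subspaces. The increments now identify the packets that land, so the perturbed strategy is delay-independent.

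Repeating the procedure gives rate $(C'r^T)^{1/(T+d_{\max})}$, which tends to $r$ as $T\to\infty$. ∎

## V. Conclusion

We have shown that existence of a stabilizing controller under switched delays is undecidable. For delay-dependent controllers this holds on every network with at least two delays and for every fixed look-ahead. For delay-independent controllers, allowed to be nonlinear, it holds on every network with exactly two delays.

By Propositions 3 and 5, the inequality $\rho_N<1$ can be confirmed in finite time whenever it is true. In the cases covered by Theorem 1, it follows that no sound and mechanically checkable family of certificates covers all plants with $\rho_N\ge1$. Nor is there a computable positive lower bound, in terms of the size of the data, on the margin $1-\rho_N$ of the plants with $\rho_N<1$. Either would give a decision procedure.

Three cases are not covered by our results.

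**Open Question 1.** Is delay-independent stabilizability undecidable for every fixed set of three or more delays?

**Open Question 2.** Is existence of a stabilizing *linear* delay-independent controller decidable? What about the gains with fixed memory $d_{\max}$ considered in [1], in either family?

**Open Question 3.** Does the problem become decidable for single-input plants?
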